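\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{operation}{Operation}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\chg}{\mathrm{chg}}
\newcommand{\cg}{\mathrm{cong}}
\newcommand{\pe}{\mathrm{poly}_\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\obj}{\sum_A w_jC_j+\sum_R e_j}
\begin{document}

\title{Approximation schemes for weighted completion time with rejection on identical and related machines in green manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In green manufacturing, machines consume energy at different rates and the total consumption must stay within a given bound.
We study non-preemptive scheduling under such a bound when jobs have release dates and may be rejected.
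The goal is to minimize the total weighted completion time of the accepted jobs plus the total rejection penalty.
With the number of machines part of the input, we give an EPTAS for identical machines and a PTAS for uniformly related machines.
Both are deterministic and never exceed the energy bound.
They allow arbitrary job-dependent energy values, provided that all jobs rank the machines in the same order of energy.
We also treat unrelated machines that split into $k$ chains, along each of which the processing time and the energy of every job are non-decreasing.
For these we obtain ratio $1+\epsilon$ in time $2^{f(\epsilon)k}|I|^{O(1/\epsilon^3)}$, where $|I|$ is the input length.
\end{abstract}

\section{Introduction}

A plant often owns machines of several generations, which make the same products but use different amounts of energy.
Li et al.~\cite{LZL16} modelled this aspect of {\em green manufacturing} by giving each machine an energy consumption rate and bounding the total consumption.
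They posed two problems: to minimize the makespan, and to minimize the total completion time.
The first now has an approximation scheme~\cite{LO24}. Much less is known about the second.

In {\em scheduling with rejection}~\cite{BLM00}, the scheduler may also turn a job down and pay a penalty.
Gong and Mumey~\cite{GM25} studied rejection in the makespan problem with non-uniform rates.
Among the directions they left open are related machines, release dates, and the objective of total completion time plus total penalty.
We give approximation schemes for this last objective, allowing job weights, release dates and related machines at the same time.

The difficulty is that the energy bound must hold exactly.
Take $n$ unit jobs that cannot be rejected, one machine of rate $1$, and $n-1$ machines of rate $1+\epsilon$.
The minimum total completion time is $n$ under the bound $(1+\epsilon)n$, but $n(n+1)/2$ under the bound $n$.
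So energy values cannot simply be rounded, and a job may have to wait very long for an economical machine while other machines are idle.

\subsection{Model}

There are machines $M_1,\ldots,M_m$, jobs $J_1,\ldots,J_n$ and an energy bound $U\ge 0$.
Job $J_j$ has a release date $a_j\ge0$, a weight $w_j>0$ and a rejection penalty $e_j\in(0,\infty]$, where $e_j=\infty$ forbids rejection.
On $M_i$ it takes time $p_{ij}>0$ and consumes energy $u_{ij}\ge0$.
All finite data are rational.
A {\em solution} rejects a set $R$ of jobs and schedules the set $A$ of remaining jobs without preemption, starting no job before its release date.
It is {\em feasible} if the accepted jobs consume at most $U$ energy in total.
Its {\em cost} is $\sum_{J_j\in A}w_jC_j+\sum_{J_j\in R}e_j$, where $C_j$ is the completion time of $J_j$.
We abbreviate this to $\obj$.

The machines are {\em identical} ($P$) if $p_{ij}=p_j$, {\em uniformly related} ($Q$) if $p_{ij}=p_j/s_i$ for speeds $s_i$, and {\em unrelated} ($R$) in general.
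The energy values are {\em ordered}, written ``$ord$'', if the machines are indexed so that
\[
u_{1j}\le u_{2j}\le\cdots\le u_{mj}\qquad\mbox{for every job } J_j.
\]
The green manufacturing model has $u_{ij}=r_ip_{ij}$ for rates $r_i$.
It is ordered on both identical and related machines, as one sees by sorting the machines by $r_i/s_i$.
No relation between rates and speeds is assumed.

A machine $M_i$ {\em dominates} $M_{i'}$ if $p_{ij}\le p_{i'j}$ and $u_{ij}\le u_{i'j}$ for every $j$.
A {\em chain} is a sequence of machines, each of which dominates the next.
The {\em width} of an instance is the least number of chains that partition its machines.
Such a partition can be found by bipartite matching.

We write $|I|$ for the input length and $f$ for a computable function that may change between occurrences.
A {\em PTAS} finds, for each fixed $\epsilon>0$ and in polynomial time, a feasible solution of cost at most $1+\epsilon$ times the optimum.
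It is an {\em EPTAS} if the time is $f(\epsilon)|I|^{O(1)}$ with an absolute constant in the exponent, and an {\em FPTAS} if the time is polynomial in $|I|$ and $1/\epsilon$.

\subsection{Literature review for related problems}

For the makespan on identical machines with rates $r_i$, Li et al.~\cite{LZL16} gave a $2$-approximation.
Jiang et al.~\cite{JTL23} improved the ratio to about $1.686$, and Li and Ou~\cite{LO24} gave a PTAS.
Wei Li~\cite{Li26a} extended the PTAS to products of a machine factor and a job factor, where the job factor is independent of the processing time.
With rejection, Gong and Mumey~\cite{GM25} obtained a $(2+\epsilon)$-approximation and a quasi-polynomial scheme, as well as a PTAS for uniform rates and an FPTAS for fixed $m$.

For the total completion time under an energy bound, Li et al.~\cite{LZL16} proposed a heuristic.
The problem is NP-hard already on two identical machines; see the account in~\cite{Li26b}.
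The lexicographic versions, in which one of the two criteria has absolute priority, are polynomially solvable~\cite{LLP12}.
With unit weights and no release dates, one can assign jobs to positions on machines and obtain an assignment problem with one budget constraint, a relative of budgeted matching~\cite{BBGS11}.
This formulation is lost with weights or release dates.
We know of no earlier approximation scheme for weighted completion time under an energy bound when $m$ is part of the input.

Without the energy bound, Skutella and Woeginger~\cite{SW00} gave an approximation scheme for weighted completion time on identical machines.
Afrati et al.~\cite{ABC99} gave PTASs with release dates, for identical machines and for a fixed number of unrelated machines.
Chekuri and Khanna~\cite{CK01} gave a PTAS for related machines with release dates, and Epstein and Levin~\cite{EL14} gave an EPTAS.
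Engels et al.~\cite{EKK03} studied this objective with rejection.
The problem on identical machines is strongly NP-hard~\cite{GJ79}, and on unrelated machines it is APX-hard~\cite{HSW01}.

\subsection{Our results}

We prove three results. In each, $m$ is part of the input, the algorithm is deterministic, and the energy bound holds exactly.
\begin{itemize}
\item $P\mid a_j,rej,U,ord\mid\obj$ has an EPTAS (Theorem~\ref{thmP}). By strong NP-hardness, it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\item $Q\mid a_j,rej,U,ord\mid\obj$ has a PTAS (Theorem~\ref{thmQ}).
\item On instances of width $k$, $R\mid a_j,rej,U\mid\obj$ can be approximated within $1+\epsilon$ in time $2^{f(\epsilon)k}|I|^{O(1/\epsilon^3)}$ (Theorem~\ref{thmR}). This is a PTAS for $k=O(\log|I|)$.
\end{itemize}
Taking $U=0$ and $u_{ij}\in\{0,1\}$, the first two results also cover inclusive processing sets, where each job may use only a prefix of the machine list.

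All three follow from one reduction, which holds on arbitrary unrelated machines (Theorem~\ref{thmcore}).
We cut the time axis into blocks whose endpoints have a constant ratio.
Because a job may wait through many blocks to save energy, the blocks compete for the same jobs.
We show that it is enough to coordinate them in expectation.
Blocks that share a job are sampled pairwise independently, and the resulting conflicts are repaired at small cost while the energy bound still holds in expectation.
Mixing in a small fraction of the most economical outcome then makes the bound hold exactly.
What remains is to optimize a linear function within one block.
There, only a constant number of machines per chain need integral decisions.

We use several known tools: time stretching~\cite{ABC99}, shifting~\cite{HM85,SW00,EL14}, the rounding of Shmoys and Tardos~\cite{ST93}, and the gasoline argument of Berger et al.~\cite{BBGS11}.
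Other borrowed ideas are credited where they appear.

Section~2 fixes notation.
Section~3 obtains a solution from a set of reserved time slots, called a frame, and Section~4 shows how to find a frame.
Sections~5, 6 and~7 treat bounded width, identical machines and related machines.
Section~8 concludes.

\section{Preliminaries}

Throughout, $1/\epsilon\ge16$ is a power of two.
We prove ratios $1+O(\epsilon)$ with absolute constants, which suffices after rescaling $\epsilon$.
We write $\pe$ for $f(\epsilon)|I|^{O(1)}$ and set
\begin{equation}
\label{eqpar}
K=\epsilon^{-2},\qquad \eta=\epsilon^{9},\qquad D=\eta^{-3},\qquad N=12K\eta^{-2}.
\end{equation}

An instance has a feasible solution if and only if $\sum_{j:e_j=\infty}\min_{i\ge1}u_{ij}\le U$, and we assume that it does.
The optimal cost $Z^*$ lies between $\min_j\min\{e_j,w_j\min_ip_{ij}\}$ and
\[
\sum_{j:e_j<\infty}e_j+\Big(\sum_jw_j\Big)\Big(\max_ja_j+\sum_j\max_ip_{ij}\Big).
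\]
Hence we can list $\pe$ numbers, one of which is in $[Z^*,(1+\epsilon)Z^*]$.
We regard rejection as assignment to a dummy machine $M_0$ with $u_{0j}=0$.

A {\em label} is a power of two with an integer exponent.
The first lemma adds jobs to a schedule at little harm to the jobs already there.

\begin{lemma}
\label{leminsert}
Suppose we are given a schedule of one machine and some further jobs, each with a label $t\ge a_j$.
Suppose that the jobs with label $t$ have total processing time at most $7t$, for every $t$.
Then we can schedule all jobs so that each old completion time grows by a factor of at most $1+16\epsilon$, and each job with label $t$ completes by time $(1+16\epsilon)Kt$.
\end{lemma}
\begin{proof}
Postpone every old job $J_j$ by $\epsilon C_j$.
This creates no overlap, and each completion time is now at most $(1+\epsilon)/\epsilon$ times the corresponding start time.
Let $\theta_t$ be the first time at or after $t/\epsilon$ that is not strictly inside a job.
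Then $\theta_t\le(1+\epsilon)Kt$.
Cut the schedule at each $\theta_t$ and insert the jobs with label $t$ there.
The total length inserted at points up to $\theta$ is at most $\sum_{t\le\epsilon\theta}7t\le14\epsilon\theta$.
Finally, $(1+\epsilon)(1+14\epsilon)\le1+16\epsilon$.
\end{proof}

Our rounding will leave one job over.
To be able to place it cheaply, we replace energy values by charges, which are never smaller.

\begin{definition}
\label{defguess}
Given $Z>0$, a machine $M_i$ with $i\ge1$ is {\em safe} for $J_j$ if $w_j(a_j+p_{ij})\le\epsilon^3Z$, and $M_0$ is safe for $J_j$ if $e_j\le\epsilon^3Z$.
A {\em guess} consists of $Z$, a set of {\em pinned} jobs, and a number $u_j^*\ge0$ for each pinned job.
Every unpinned job must have a safe machine, and $\underline{u}_j$ denotes its least energy on a safe machine.
For $0\le i\le m$, the {\em charge} of $J_j$ on $M_i$ is
\[
c_{ij}=\begin{cases}
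\max\{u_{ij},\underline{u}_j\} & \mbox{if $J_j$ is unpinned},\\
u_j^* & \mbox{if $J_j$ is pinned and } u_{ij}\le u_j^*,\\
\infty & \mbox{otherwise}.
\end{cases}
\]
The guess is {\em good} if some solution has cost at most $Z$ and total charge at most $U$.
\end{definition}

Note that $c_{ij}\ge u_{ij}$, and that $u_{ij}\le u_{i'j}$ implies $c_{ij}\le c_{i'j}$.

\begin{lemma}
\label{lemguess}
In time $f(\epsilon)|I|^{O(1/\epsilon^3)}$ we can list guesses, one of which is good and has $Z\le(1+\epsilon)Z^*$.
\end{lemma}
\begin{proof}
Take $Z\in[Z^*,(1+\epsilon)Z^*]$ and an optimal solution.
At most $\epsilon^{-3}$ jobs contribute more than $\epsilon^3Z$ to its cost.
Pin them, with $u_j^*$ equal to their energy in that solution.
Every other job is on a safe machine, so the charge of every job equals its energy.
It remains to enumerate $Z$, the pinned jobs and their machines.
\end{proof}

In Sections~3 and~4, the machines are unrelated and a guess of encoding length $\pe$ is fixed.

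\section{Determining a solution from a frame}

Fix a {\em shift} $\xi\in\{1,\ldots,N\}$ and let $\gamma=\epsilon^{2\xi}$.
The integer powers of $1+\gamma$ are the {\em grid points}.

\begin{definition}
\label{defframe}
For $b\in\mathbb Z$, {\em block} $b$ is the interval $[D^{bN+\xi+1},D^{(b+1)N+\xi}]$.
A {\em slot} is an interval $S=[\alpha,\beta)$ between two grid points of the same block, together with a type, {\em single} or {\em shared}.
Its length is $|S|$.
A {\em pattern} is a set of disjoint slots of one block.
A {\em frame} gives each of $M_1,\ldots,M_m$ one pattern in each block.
\end{definition}

Consecutive blocks are separated by a gap whose endpoints have ratio $D$.
The number of grid points in a block is bounded in terms of $\epsilon$.
So there is an integer $\Pi=f(\epsilon)$ that bounds the number of patterns, and hence of slots, in any block for any shift.

\begin{definition}
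\label{defoption}
Job $J_j$ has the following {\em options} on machines of finite charge.
\begin{itemize}
\item For a slot $S=[\alpha,\beta)$ with $a_j\le(1+\epsilon)\alpha$, the option $(j,i,S)$ requires $p_{ij}\le(1+5\epsilon)|S|$ if $S$ is single, and $p_{ij}\le2\epsilon|S|$ if $S$ is shared. Its {\em time} is $\beta$.
\item {\em Regular rejection} has time $e_j/w_j$, which must lie in a block.
\end{itemize}
These are the {\em regular} options. Each belongs to the block that contains its time.
Its cost is $w_j$ times its time, and we keep it only if this cost is in $[Z/(2nN),2Z]$.
The remaining options are {\em loose}.
\begin{itemize}
\item For a label $t$ with $\max\{a_j,p_{ij}\}\le t\le8Z/(\eta w_j)$, the option $(j,i,t)$ has cost $Kw_jt$.
\item If $e_j<\infty$, {\em loose rejection} has cost $e_j$.
\end{itemize}
An option on $M_i$ has charge $c_{ij}$, where $i=0$ for both kinds of rejection.
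\end{definition}

There are $\pe$ options.
Blocks with no regular option receive empty patterns and are ignored from now on.

Let $x$ be a non-negative vector indexed by the options.
We define $\cost(x)$ and $\chg(x)$ by linearity, and let $h_j(x)$ be the sum of the entries that belong to $J_j$.
We call $x$ an {\em assignment} if $h_j(x)\le1$ for all $j$, and {\em complete} if $h_j(x)=1$ for all $j$.
It is regular, or loose, if it uses only options of that kind.
Its {\em congestion} is
\[
\cg(x)=\max_{i,t}\ \frac1t\sum_jp_{ij}x_{jit},
\]
where $t$ ranges over the labels.
Given a frame, let $z_{iS}=1$ if $M_i$ has the slot $S$, and $z_{iS}=0$ otherwise.
We say that $x$ {\em respects} the frame if, for all $i$ and $S$,
\begin{equation}
\label{eqcap}
\begin{aligned}
\sum_jx_{jiS}&\le z_{iS} &&\mbox{if $S$ is single},\\
\sum_jp_{ij}x_{jiS}&\le(1+3\epsilon)|S|z_{iS} &&\mbox{if $S$ is shared}.
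\end{aligned}
\end{equation}
For a frame $\phi$, let LP$(\phi)$ be the linear program
\[
\min\{\cost(x):\ x\mbox{ is complete and respects }\phi,\ \cg(x)\le5,\ \chg(x)\le U\}.
\]

\begin{lemma}
\label{lemround}
If LP$(\phi)$ has value $V$, then in $\pe$ time we can find a feasible solution of cost at most $(1+5\epsilon)(1+16\epsilon)(V+2\epsilon Z)$.
\end{lemma}
\begin{proof}
Let $x$ be optimal for LP$(\phi)$.
We build a bipartite graph between jobs and bins, as in~\cite{ST93}.
For each shared slot of a machine, and for each pair of a machine and a label, sort the corresponding entries of $x$ by non-increasing processing time.
Pour them in this order into bins of capacity $1$, splitting entries when necessary.
Each single slot of a machine is one bin, and so is each rejection option.
Join each job to the bins that contain a part of it.
An edge inherits the cost and charge of its option.

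In a sequence of bins, a job adjacent to a bin other than the first is no longer than the average job in the preceding full bin.
So any matching exceeds the fractional volume of the sequence by at most one job.
It therefore puts volume at most $(1+5\epsilon)|S|$ into any slot $S$ of a machine, and at most $6t$ on any label $t$ of a machine.

The vector $x$ gives a point of the polytope of fractional matchings that cover all jobs.
This polytope is integral.
Intersect it with the half-space of charge at most $U$, and find a vertex of minimum cost $V'\le V$.
If this vertex is a matching, go to the last paragraph of the proof.
Otherwise it has charge $U$ and lies on an edge of the polytope between two matchings $\mathcal M_1,\mathcal M_2$ with charges $c_1>U>c_2$.
By optimality, their costs satisfy $F_1\le V'\le F_2$.
With $\lambda=(F_2-F_1)/(c_1-c_2)\ge0$ we have
\[
F_1+\lambda c_1=F_2+\lambda c_2=V'+\lambda U.
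\]

We now use the gasoline argument of~\cite{BBGS11}.
The symmetric difference of the two matchings is one path or cycle, since otherwise their midpoint would also be the midpoint of two other matchings.
Order its jobs cyclically so that the $\mathcal M_2$-bin of each job is either the $\mathcal M_1$-bin of the next job or unused by $\mathcal M_1$.
Switching a job from its $\mathcal M_1$-bin to its $\mathcal M_2$-bin changes the value of cost plus $\lambda$ times charge, and these changes sum to zero.
If we start just after a largest prefix sum, all partial sums are non-positive.

Starting from $\mathcal M_1$, switch the jobs in this order.
Stop at the first job $J_j$ whose switch would bring the charge down to at most $U$.
The current charge exceeds $U$, so the current cost is at most $V'$.
Remove $J_j$. The other jobs now occupy distinct bins.
The switch of $J_j$ would change its charge, so $J_j$ is unpinned.
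Put it on a safe machine where its energy is $\underline{u}_j$.
This is at most its charge in $\mathcal M_2$, so the total energy is at most $U$.
If that machine is $M_0$, the added cost is at most $\epsilon^3Z$.
If it is $M_i$ with $i\ge1$, give $J_j$ the least label $t\ge a_j+p_{ij}$, for which $Kw_jt\le2\epsilon Z$.

Run the jobs of each slot $[\alpha,\beta)$ inside $[(1+5\epsilon)\alpha,(1+5\epsilon)\beta)$.
They fit, and they have been released.
On each machine, label $t$ carries volume at most $7t$.
Inserting the labelled jobs by Lemma~\ref{leminsert} gives the stated cost.
\end{proof}

\section{Determining the frame}

\subsection{Plans for separate blocks}

Each of our algorithms declares some machines {\em reserved}, depending on the shift.
In this section we only assume that every machine is reserved for at most two shifts.

\begin{definition}
\label{defplan}
A {\em plan} for a set of blocks consists of a pattern for each machine in each of these blocks, and an assignment $x$ to regular options of these blocks that satisfies Eq.(\ref{eqcap}).
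We denote the plan by $x$.
It is {\em neat} if
\begin{itemize}
\item reserved machines have empty patterns;
\item Eq.(\ref{eqcap}) holds with $1+2\epsilon$ in place of $1+3\epsilon$; and
\item $p_{ij}\ge|S|$ whenever $S$ is single and $x_{jiS}>0$.
\end{itemize}
\end{definition}

Let $L$ be the least positive integer with $D^L>4nN$.
For $\nu=1,\ldots,L$, {\em class} $\nu$ consists of the blocks $b\equiv\nu\pmod L$.
Two blocks of one class are separated by at least $L$ gaps, whereas the times of the regular options of one job are within a factor $4nN$.
Hence each job has regular options in at most one block of each class.
In particular, a class has at most $n$ blocks that are not ignored.

Let $Y$ be the polytope of loose assignments $y$ with $\cg(y)\le1$ and $\cost(y)\le\eta^2Z$ in which each $J_j$ uses only labels $t\le2Z/w_j$.

\begin{lemma}
\label{lemstructure}
Suppose the guess is good.
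Then for some shift there are neat plans $x_1^*,\ldots,x_L^*$ for the classes and a vector $y^*\in Y$ such that $\sum_\nu x_\nu^*+y^*$ is complete and has charge at most $U$, and $\sum_\nu\cost(x_\nu^*)\le(1+\epsilon)Z$.
\end{lemma}
\begin{proof}
Take a solution of cost at most $Z$ and charge at most $U$.
Put $C_j=e_j/w_j$ for the rejected jobs, so that $\sum_jw_jC_j\le Z$.
Every job will keep its machine $M_i$, so the charge will not change.
Set $J_j$ aside if one of the following holds:
\begin{itemize}
\item[(a)] $w_jC_j<Z/(nN)$;
\item[(b)] $[\epsilon C_j,2C_j]$ is not contained in a block;
\item[(c)] $J_j$ is accepted and $\epsilon\gamma<p_{ij}/C_j<\gamma/\epsilon$;
\item[(d)] $J_j$ runs on a reserved machine.
\end{itemize}
For a given job, (b) holds for at most two shifts because $2/\epsilon<D$.
Condition (c) holds for at most one shift, and (d) for at most two.
So for some shift, the jobs set aside have $\sum w_jC_j\le Z/N+5Z/N$.
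Give each of them loose rejection if it is rejected, and otherwise the least label $t\ge C_j$.
The jobs with label $t$ on one machine all complete by time $t$, so the congestion is at most $1$.
The cost is at most $12KZ/N=\eta^2Z$.
This defines $y^*\in Y$.

The other rejected jobs take regular rejection.
Each other accepted job falls into one of two cases.

{\em Case 1.} $p_{ij}\ge\gamma C_j/\epsilon$.
The interval $[\max\{C_j-p_{ij},\epsilon C_j\},C_j]$ has length at least $(1-\epsilon)p_{ij}$.
Moving its ends inward to grid points loses at most $\gamma C_j\le\epsilon p_{ij}$ at each end.
Give $J_j$ the resulting single slot $S$.
Then $(1-3\epsilon)p_{ij}\le|S|\le p_{ij}$, and so $p_{ij}\le(1+5\epsilon)|S|$.

{\em Case 2.} $p_{ij}\le\epsilon\gamma C_j$.
Give $J_j$ the shared slot $S=[\alpha,(1+\gamma)\alpha)$ between consecutive grid points in which it starts.
Then $a_j\le(1+\epsilon)\alpha$ and $\alpha\le C_j\le2\alpha$, so $p_{ij}\le2\epsilon|S|$.
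The jobs that receive this slot on $M_i$ have total length at most $(1+2\epsilon)|S|$.
The slot is disjoint from the single slots of $M_i$, because each of those is covered by one job of Case~1.

By (b), every slot used lies in a block.
Every chosen regular option has time in $[C_j/2,(1+\epsilon)C_j]$.
By (a), its cost is therefore in the range required by Definition~\ref{defoption}.
The resulting plans are neat and have total cost at most $(1+\epsilon)Z$.
\end{proof}

The next definition isolates the part of the problem that depends on the machine environment.

\begin{definition}
\label{deforacle}
For $\lambda\ge0$ and $v\in\mathbb Q^n$, let $\Lambda(x)=\lambda\,\chg(x)-\sum_jv_jh_j(x)$.
A {\em block oracle} receives a block, a bound $B\ge0$, and $\lambda,v$.
It returns a plan $x$ for the block with $\cost(x)\le(1+\epsilon)B$, such that $\Lambda(x)\le\Lambda(x')$ for every neat plan $x'$ for the block with $\cost(x')\le B$.
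If $B$ has encoding length $\pe$, then so must the output, whatever $\lambda$ and $v$ are.
\end{definition}

A {\em bound vector} $(B_1,\ldots,B_L)$ consists of non-negative integer multiples of $\epsilon Z/L$ with sum at most $(1+2\epsilon)Z$.
The number of bound vectors is at most
\[
\binom{2L/\epsilon}{L}\le(6/\epsilon)^L\le D^L\le4nND.
\]
Rounding up the costs in Lemma~\ref{lemstructure} gives a bound vector with $B_\nu\ge\cost(x_\nu^*)$ for all $\nu$.
We call the shift of that lemma and this bound vector {\em correct}.

Given a bound vector, a {\em tuple} $(x_1,\ldots,x_L,y)$ consists of a vector $y\in Y$ and, for each class $\nu$, a plan $x_\nu$ with $\cost(x_\nu)\le(1+\epsilon)^2B_\nu$.
Its {\em sum} is $\hat x=\sum_\nu x_\nu+y$.
The sum may cover a job several times or not at all.

\begin{lemma}
\label{lemdist}
Suppose the guess is good, and the shift and bound vector are correct.
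With $\pe$ time and oracle calls we can find a probability distribution on $\pe$ tuples whose expected sum is complete and has charge at most $U$.
\end{lemma}
\begin{proof}
Let $\lambda\ge0$ and $v$ be given.
For each block of class $\nu$, call the oracle with every multiple $B$ of $\epsilon B_\nu/n$ from $0$ to $(1+\epsilon)B_\nu$.
A knapsack dynamic program chooses one answer per block so that the bounds add up to at most $(1+\epsilon)B_\nu$ and the total value of $\Lambda$ is least.
Let $x_\nu$ be the union of the chosen plans.
The costs of $x_\nu^*$ in the at most $n$ blocks, rounded up, are an admissible choice of bounds.
Hence $\Lambda(x_\nu)\le\Lambda(x_\nu^*)$.
Let $y$ be a vertex of $Y$ that minimizes $\Lambda$.

By Lemma~\ref{lemstructure}, the sum $\hat x$ of this tuple has $\Lambda(\hat x)\le\lambda U-\sum_jv_j$.
So the point $(\lambda,v)$ violates the inequality
\begin{equation}
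\label{eqdual}
\lambda\,(\chg(\hat x)-U)+\sum_jv_j\,(1-h_j(\hat x))\ge1.
\end{equation}
Consider the system that consists of $\lambda\ge0$ and Eq.(\ref{eqdual}) for all tuples that this routine can return.
Each inequality has encoding length $\pe$, and we can produce a violated one for every rational point.
In this situation the ellipsoid method finds an infeasible subsystem, with a number of steps and calls polynomial in the dimension and that encoding length~\cite{GLS88}.
(Carr and Vempala~\cite{CV02} use it in the same way.)
By Farkas' lemma, some convex combination of the tuples in the subsystem has $\Ex[1-h_j(\hat x)]=0$ for all $j$ and $\Ex[\chg(\hat x)-U]\le0$.
We find it by linear programming.
\end{proof}

For other choices of the guess, shift or bound vector, the routine may return a tuple whose inequality is not violated.
We then abandon that choice.

\subsection{Combining the plans}

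We now sample the classes pairwise independently, using a classical construction~\cite{Jof71}.

\begin{operation}
\label{opsample}
Represent the tuples of Lemma~\ref{lemdist} by consecutive subintervals of $[0,1)$ whose lengths are their probabilities.
For $\omega=(\omega_1,\omega_2)\in[0,1)^2$, let $x_\nu(\omega)$ be the plan for class $\nu$ in the tuple at the point $(\omega_1+\nu\omega_2)\bmod1$.
The patterns of $x_1(\omega),\ldots,x_L(\omega)$ form a frame $\phi(\omega)$.
These plans are constant on each open cell of an arrangement of $\pe$ lines.
List the frame of every cell.
\end{operation}

For the analysis, let $\omega$ be uniformly random, and disregard the lines, which have probability zero.
The point $(\omega_1+\nu\omega_2)\bmod1$ is uniform and independent of $\omega_2$.
For $\nu'\ne\nu$, the difference $(\nu'-\nu)\omega_2\bmod1$ is also uniform.
Thus the plans $x_\nu(\omega)$ are pairwise independent, and each has the same distribution as in Lemma~\ref{lemdist}.

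Let $x(\omega)=\sum_\nu x_\nu(\omega)$ and $\bar x=\Ex[x(\omega)]$.
Let $\bar y\in Y$ be the expectation of $y$ in Lemma~\ref{lemdist}.
Then $\bar x+\bar y$ is complete and has charge at most $U$.
For every $\omega$, the vector $x(\omega)$ respects $\phi(\omega)$, and
\begin{equation}
\label{eqcost}
\cost(x(\omega))\le(1+\epsilon)^2(1+2\epsilon)Z\le(1+5\epsilon)Z\le2Z.
\end{equation}

For a regular vector $x$, define a loose vector $x^\uparrow$ as follows.
Move each entry in a slot $[\alpha,\beta)$ to the least label $t\ge2\beta$ on the same machine, and move regular rejection to loose rejection.

\begin{lemma}
\label{lemloosen}
The map $x\mapsto x^\uparrow$ is linear and preserves the charge and every $h_j$.
It uses only labels $t\le8Z/w_j$, and $\cost(x^\uparrow)\le4K\cost(x)$.
If $x$ respects a frame, then $\cg(x^\uparrow)\le1$.
In particular, $\cg(\bar x^\uparrow)\le1$.
\end{lemma}
\begin{proof}
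We have $\max\{a_j,p_{ij}\}\le2\beta\le t<4\beta\le8Z/w_j$.
So the new option exists and costs at most $4K$ times the old one.
In a frame, the slots of a machine that are sent to label $t$ are disjoint subsets of $[0,t/2]$, and each slot $S$ holds volume at most $2|S|$.
This bounds the congestion by $1$.
The last claim follows because congestion is convex.
\end{proof}

The next lemma is the main step.
As in contention resolution~\cite{CVZ14}, we first discard the parts of a job that are covered too often.
We then restore the discarded parts on loose options, so that in expectation every job is divided among the machines exactly as before.

\begin{lemma}
\label{lemconflict}
For every $\omega$ there are a regular vector $x'(\omega)\le x(\omega)$ and a loose vector $g(\omega)$ such that $X(\omega)=x'(\omega)+g(\omega)$ is complete and
\begin{itemize}
\item[(i)] $\cg(g(\omega))\le4$ and $\cost(g(\omega))\le25KZ$ for every $\omega$;
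\item[(ii)] $\Ex[\cost(g(\omega))]\le25K\eta Z$ and $\Ex[\chg(X(\omega))]\le U$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H_{jb}(\omega)\in[0,1]$ be the sum of the entries of $x(\omega)$ for $J_j$ in block $b$.
Call block $b$, and the options of $J_j$ in it, {\em early} for $J_j$ if $\sum_{b'>b}\Ex[H_{jb'}]>\eta$.
Let $\kappa_{jb}(\omega)=0$ if $b$ is early for $J_j$, and otherwise let
\[
\kappa_{jb}(\omega)=(1-\eta)\max\Big\{0,\ 1-\sum_{b'>b}H_{jb'}(\omega)\Big\}.
\]
Obtain $x'(\omega)$ from $x(\omega)$ by multiplying the entries of $J_j$ in block $b$ by $\kappa_{jb}(\omega)$.

We claim that $h_j(x'(\omega))\le1-\eta$.
This is clear if all $\kappa_{jb}(\omega)$ vanish.
Otherwise let $b$ be the first block with $\kappa_{jb}(\omega)>0$, and let $\tau=\sum_{b'>b}H_{jb'}(\omega)<1$.
Then $h_j(x'(\omega))\le(1-\eta)((1-\tau)H_{jb}(\omega)+\tau)\le1-\eta$.
So the deficit $q_j(\omega)=1-h_j(x'(\omega))$ always lies in $[\eta,1]$.

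Write $\bar x-\Ex[x'(\omega)]=d^1+d^2$, where $d^2$ consists of the entries on early options and $d^1$ of the others.
Both are non-negative.
Let $o$ be an option of $J_j$ in a block $b$ that is not early.
The other blocks with options of $J_j$ belong to other classes than $b$.
By pairwise independence,
\[
\Ex[x'_o]\ge(1-\eta)\,\Ex\Big[\Big(1-\sum_{b'>b}H_{jb'}\Big)x_o\Big]
=(1-\eta)\Big(1-\sum_{b'>b}\Ex[H_{jb'}]\Big)\bar x_o\ge(1-2\eta)\bar x_o.
\]
Hence $d^1\le2\eta\bar x$.

Now let $o$ be an early option of $J_j$ with time $\beta$.
In $\bar x$, more than an $\eta$ fraction of $J_j$ has time at least $D\beta$.
So $J_j$ contributes at least $\eta Dw_j\beta=\eta^{-2}w_j\beta$ to $\cost(\bar x)$.
As $d^2\le\bar x$ and $h_j(\bar x)\le1$, summing over the jobs gives $\cost(d^2)\le\eta^2\cost(\bar x)\le2\eta^2Z$.

Let $\Delta$ be the map on loose vectors that multiplies every label by $1/\eta$ and leaves rejection unchanged.
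It multiplies the congestion by $\eta$ and the cost by at most $1/\eta$.
Define
\[
g=(d^1)^\uparrow+\Delta\big((d^2)^\uparrow+\bar y\big).
\]
Its labels are at most $8Z/(\eta w_j)$, as Definition~\ref{defoption} requires.
By Lemma~\ref{lemloosen} and Eq.(\ref{eqcost}),
\begin{align*}
\cg(g)&\le2\eta+\eta(1+1)=4\eta,\\
\cost(g)&\le16K\eta Z+\eta^{-1}(8K\eta^2Z+\eta^2Z)\le25K\eta Z.
\end{align*}
Moreover, $\Ex[x'(\omega)]+g$ has the same charge and the same values $h_j$ as $\bar x+\bar y$.
In particular, $h_j(g)=\Ex[q_j]\ge\eta$.

Obtain $g(\omega)$ from $g$ by multiplying the entries of $J_j$ by $q_j(\omega)/\Ex[q_j]$.
Then $X(\omega)$ is complete.
We have $g(\omega)\le g/\eta$, which gives (i), and $\Ex[g(\omega)]=g$, which gives (ii).
\end{proof}

A bound on the expected charge is not yet enough, since the outcomes within the bound might all be rare and expensive.

\begin{lemma}
\label{lemexact}
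For some frame $\phi$ listed by Operation~\ref{opsample}, LP$(\phi)$ has value at most $(1+7\epsilon)Z$.
\end{lemma}
\begin{proof}
Among the finitely many outcomes, let $X(\omega_0)$ have the least charge $c_0$.
Then $c_0\le U$.
The vector $X_0=x'(\omega_0)^\uparrow+g(\omega_0)$ is complete and has charge $c_0$.
Its congestion is at most $5$, and its cost is at most $8KZ+25KZ=33KZ$.
Being loose, it respects every frame.

Let $\delta=\epsilon^3/33$ and $X'(\omega)=(1-\delta)X(\omega)+\delta X_0$.
This vector is complete, respects $\phi(\omega)$, and has congestion at most $5$.
The random variable
\[
\chg(X'(\omega))-c_0=(1-\delta)(\chg(X(\omega))-c_0)
\]
is non-negative, and its expectation is at most $(1-\delta)(U-c_0)$.
By Markov's inequality, $\chg(X'(\omega))\le U$ with probability at least $\delta$.
(If $U=c_0$, this holds with probability $1$.)

On the other hand, $\cost(g(\omega))>\epsilon Z$ has probability at most $25K\eta/\epsilon=25\epsilon^6<\delta$.
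So some $\omega$ has both $\chg(X'(\omega))\le U$ and $\cost(g(\omega))\le\epsilon Z$.
By Eq.(\ref{eqcost}), it satisfies
\[
\cost(X'(\omega))\le(1+5\epsilon)Z+\epsilon Z+33K\delta Z=(1+7\epsilon)Z.
\]
Thus $X'(\omega)$ is the required solution of LP$(\phi(\omega))$.
\end{proof}

\subsection{The complete algorithm for one guess}

\begin{algorithm}
\caption{Algorithm {\sc Combine}}
\label{algcore}
\begin{algorithmic}[1]
\State Input: an instance, a guess, and for each shift the reserved machines and a block oracle.
\For{every shift and every bound vector}
\State Run the procedure of Lemma~\ref{lemdist}. If it is abandoned, go to the next choice.
\State List the frames by Operation~\ref{opsample}.
\State For each listed frame $\phi$ with LP$(\phi)$ feasible, find a solution by Lemma~\ref{lemround}.
\EndFor
\State Output the cheapest solution found, if there is one.
\end{algorithmic}
\end{algorithm}

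\begin{theorem}
\label{thmcore}
Suppose that every machine is reserved for at most two shifts.
Algorithm~\ref{algcore} uses $\pe$ time and oracle calls, and any solution it outputs is feasible.
If the guess is good, it outputs a solution of cost at most $(1+50\epsilon)Z$.
\end{theorem}
\begin{proof}
There are $N$ shifts and at most $4nND$ bound vectors, and each choice needs $\pe$ time and calls.
Feasibility follows from Lemma~\ref{lemround}, which does not require a good guess.
For a good guess and the correct choice, Lemmas~\ref{lemround} and~\ref{lemexact} bound the cost by $(1+5\epsilon)(1+16\epsilon)(1+9\epsilon)Z\le(1+50\epsilon)Z$.
\end{proof}

\section{A PTAS for $R\mid a_j,rej,U\mid\obj$ with bounded width}

Fix a partition of the machines into chains.
For shift $\xi$, the first $(\xi-1)\Pi$ machines of each chain are {\em leading}, the next $\Pi$ are {\em spare}, and the rest are {\em trailing}.
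A short chain simply ends earlier in this list.
Each machine is spare for at most one shift.
In this section, the reserved machines are the spare ones.

\begin{definition}
\label{deffrac}
A {\em fractional plan} for a block gives each machine $M_i$ a probability distribution $(z_{i\pi})_\pi$ on the patterns of the block.
Each leading machine has one pattern with probability $1$, and each spare machine has the empty pattern with probability $1$.
It also has an assignment $x$ to regular options of the block that satisfies Eq.(\ref{eqcap}) with $z_{iS}=\sum_{\pi\ni S}z_{i\pi}$.
\end{definition}

The spare machines allow us to round a fractional plan without loss.
The argument resembles linear grouping in bin packing~\cite{FL81}.

\begin{lemma}
\label{lemchain}
A fractional plan can be turned in polynomial time into a plan with the same cost, the same values $h_j$, and no larger charge.
\end{lemma}
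\begin{proof}
We treat separately each chain that has trailing machines.
For each pattern $\pi$, lay out the numbers $z_{i\pi}$ of the trailing machines as consecutive segments, in chain order.
Cut their union into {\em pieces} of length $1$, of which the last may be shorter.
The {\em origin} of a piece is the first machine that contributes a positive length to it.

The first $l$ trailing machines contribute total length $l$.
Each pattern adds at most one piece through rounding up, so at most $l+\Pi$ pieces originate on these machines.
Sort all pieces by origin.
Give them, one each and in this order, to the machines of the chain starting from the first spare machine.
By the count above, each piece goes to its origin or to an earlier machine.
That machine therefore dominates every machine that contributes to the piece.
It receives the pattern of the piece.
The remaining spare and trailing machines receive the empty pattern.

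Let $\theta_{ii'}$ be the contribution of a trailing machine $M_i$ to the piece given to $M_{i'}$.
For each slot $S$ in the pattern of this piece, put
\[
x'_{ji'S}=\sum_{i:\ \theta_{ii'}>0}\frac{\theta_{ii'}}{z_{iS}}\,x_{jiS}.
\]
Entries on leading machines and on rejection stay as they are.

The contributions of $M_i$ to pieces whose pattern contains $S$ add up to $z_{iS}$.
So each entry $x_{jiS}$ is redistributed in full, to the same slot on dominating machines.
These options exist, have the same cost, and have no larger charge.
If $S$ is shared, then
\[
\sum_jp_{i'j}x'_{ji'S}\le\sum_{i:\ \theta_{ii'}>0}\frac{\theta_{ii'}}{z_{iS}}\sum_jp_{ij}x_{jiS}
\le(1+3\epsilon)|S|\sum_i\theta_{ii'}\le(1+3\epsilon)|S|.
\]
If $S$ is single, the same computation without processing times gives $\sum_jx'_{ji'S}\le1$.
\end{proof}

\begin{operation}
\label{opchain}
Given a block and $B,\lambda,v$, enumerate the patterns of the leading machines.
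For each choice, minimize $\Lambda(x)$ over the fractional plans with $\cost(x)\le B$, which is a linear program.
Take an optimal vertex for the best choice and apply Lemma~\ref{lemchain}.
\end{operation}

\begin{lemma}
\label{lemoracleR}
With $k$ chains, Operation~\ref{opchain} is a block oracle that solves at most $\Pi^{kN\Pi}$ linear programs, each with $\pe$ variables and constraints.
\end{lemma}
\begin{proof}
There are at most $kN\Pi$ leading machines.
Every neat plan, including the empty one, is a fractional plan.
Since $\lambda\ge0$, Lemma~\ref{lemchain} does not increase $\Lambda$.
The constraints do not involve $\lambda$ or $v$, so the encoding length of the output is bounded as required.
\end{proof}

\begin{theorem}
\label{thmR}
For instances of $R\mid a_j,rej,U\mid\obj$ of width $k$, a feasible solution of cost at most $(1+\epsilon)Z^*$ can be found in time $2^{f(\epsilon)k}|I|^{O(1/\epsilon^3)}$.
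\end{theorem}
\begin{proof}
Run Algorithm~\ref{algcore} with Operation~\ref{opchain} on every guess of Lemma~\ref{lemguess}, and keep the best solution.
By Theorem~\ref{thmcore}, it is feasible and costs at most $(1+50\epsilon)(1+\epsilon)Z^*$.
Lemma~\ref{lemoracleR} gives the running time.
Now rescale $\epsilon$.
\end{proof}

\section{An EPTAS for $P\mid a_j,rej,U,ord\mid\obj$}

Identical machines with ordered energy values form one chain.
So only Lemma~\ref{lemguess} puts $1/\epsilon$ into the exponent of $|I|$, and we now replace it.
The rule below for rejecting jobs with large penalties adapts Operation~1 of Gong and Mumey~\cite{GM25}.

\begin{lemma}
\label{lemguessP}
For identical machines with ordered energy values, in $\pe$ time we can list guesses, one of which is good and has $Z\le(1+O(\epsilon))Z^*$.
\end{lemma}
\begin{proof}
Take $Z_0\in[Z^*,(1+\epsilon)Z^*]$ and let $Z=(1+16\epsilon)(1+5\epsilon)Z_0$.
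Call $J_j$ {\em big} if $\min\{e_j,w_j(a_j+p_j)\}>\epsilon^9Z_0$.
A big job contributes more than $\epsilon^9Z_0$ to every solution, so there are at most $\epsilon^{-9}$ big jobs.
Call $J_j$ {\em dear} if it is not big and $e_j>\epsilon^3Z_0$.
A dear job has $w_j(a_j+p_j)\le\epsilon^9Z_0$.

Split the dear jobs with $e_j\le Z_0$ into $f(\epsilon)$ groups according to $\lceil\log_{1+\epsilon}e_j\rceil$, and sort each group by non-increasing $u_{1j}$.
An optimal solution rejects at most $\epsilon^{-3}$ dear jobs, all from these groups.
We modify it in two steps.

{\em Step 1.}
If the solution rejects $q$ jobs of a group, reject the first $q$ instead.
The total penalty grows by a factor of at most $1+\epsilon$.
Assign the newly accepted jobs to $M_1$.
Each can be paired with a newly rejected job that precedes it in its group and that consumed at least as much energy.
So the total energy does not grow.
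Give each newly accepted job the least label $t\ge\epsilon^{-3}(a_j+p_j)$.
There are at most $\epsilon^{-3}$ such jobs, so those with label $t$ have volume at most $t$.
Their values $Kw_jt$ add up to at most $\epsilon^{-3}\cdot2K\epsilon^{-3}\cdot\epsilon^9Z_0=2\epsilon Z_0$.

{\em Step 2.}
If $m>\epsilon^{-12}$, split the first $\epsilon^{-12}$ machines into $\epsilon^{-3}$ sets of $\epsilon^{-9}$ machines.
On one of these sets, the jobs that remain from the optimal schedule have $\sum w_jC_j\le\epsilon^3Z_0$.
Take these jobs out of the schedule, and give each the least label $t\ge C_j$ on its old machine.
This adds volume at most $t$ to each label $t$ of a machine, and the values $Kw_jt$ add up to at most $2\epsilon Z_0$.
Move each big job that runs on a machine of index above $\epsilon^{-12}$ to an emptied machine of its own, keeping its start time.
The energy does not grow, because the energy values are ordered.

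Insert all labelled jobs by Lemma~\ref{leminsert}.
We get a feasible solution of cost at most $(1+16\epsilon)((1+\epsilon)Z_0+4\epsilon Z_0)=Z$.
Pin the big jobs and the rejected dear jobs, with $u_j^*$ equal to their energy in this solution.
For an unpinned job that is not dear, $M_0$ is safe, so $\underline{u}_j=0$.
An unpinned dear job is accepted, and $M_1$ is safe for it, so $\underline{u}_j\le u_{1j}$.
Hence the charge of every job equals its energy, and the guess is good.

To list the guesses, try each candidate for $Z_0$ that gives at most $\epsilon^{-9}$ big jobs.
Enumerate a number $q\le\epsilon^{-3}$ for each group, and a machine index in $\{0,\ldots,\min\{m,\epsilon^{-12}\}\}$ for each big job.
There are $f(\epsilon)$ such choices.
\end{proof}

\begin{theorem}
\label{thmP}
$P\mid a_j,rej,U,ord\mid\obj$ has an EPTAS.
In particular, this holds when $u_{ij}=r_ip_j$ for arbitrary rates $r_i\ge0$.
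\end{theorem}
\begin{proof}
Run Algorithm~\ref{algcore} with Operation~\ref{opchain} on every guess of Lemma~\ref{lemguessP}.
By Theorem~\ref{thmcore}, the best solution is feasible and costs at most $(1+O(\epsilon))Z^*$.
By Lemma~\ref{lemoracleR} with $k=1$, the total time is $\pe$.
\end{proof}

\section{A PTAS for $Q\mid a_j,rej,U,ord\mid\obj$}

Related machines can have width $m$, since faster machines may use more energy.
We build a block oracle that passes through the speeds by dynamic programming, in the spirit of Hochbaum and Shmoys~\cite{HS88}.

Round every speed down to a power of $1+\epsilon$, leaving the values $u_{ij}$ unchanged.
Stretching an optimal schedule shows that the optimum grows by a factor of at most $1+\epsilon$.
Conversely, a solution for the rounded speeds remains feasible for the original ones, at no larger cost.
We work with the rounded instance.
The machines of one speed, in order of index, form a chain.
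Leading, spare and trailing machines, and fractional plans, now refer to these chains.

\begin{definition}
\label{defzone}
Let $\Theta=2nD^N\epsilon^{-2N-1}$. The {\em level} of $M_i$ is $\lfloor\log_\Theta s_i\rfloor$.
For shift $\xi$, a machine is reserved if it is spare or its level is congruent to $\xi$ modulo $N$.
A {\em zone} is the set of machines whose levels lie strictly between $qN+\xi$ and $(q+1)N+\xi$, for an integer $q$.
Let $W_1,\ldots,W_{G-1}$ be the non-empty zones from slowest to fastest, and let $W_G=\emptyset$.
\end{definition}

Each machine is reserved for at most two shifts.
Each zone is a union of at most $1+N\log_{1+\epsilon}\Theta\le f(\epsilon)\log(2n)$ chains.
Speeds in different zones differ by a factor of at least $\Theta$.

Fix a block with right endpoint $T$.
Its slots satisfy $\epsilon^{2N}D^{-N}T\le|S|\le T$.
The {\em home} of $J_j$ is the first zone that contains a machine with $p_{ij}\le2T$, or $W_G$ if there is none.
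In zones before its home, $J_j$ fits into no slot of the block.
On a machine $M_i$ in a zone after its home,
\begin{equation}
\label{eqtiny}
p_{ij}\le2T/\Theta\le\epsilon|S|/n\qquad\mbox{for every slot $S$ of the block}.
\end{equation}
So the job needs almost no room in faster zones.
It only needs to know the most economical machine there that has a given shared slot.

A {\em table} $\sigma$ maps each shared slot of the block to a machine index or to $\infty$.
There are at most $(m+1)^\Pi$ tables.
A pair of tables $(\sigma,\sigma')$ is {\em admissible} for $W_l$ if every finite $\sigma(S)$ is the index of a machine in a zone after $W_l$, and $\sigma'(S)$ is the index of a machine in $W_l$ whenever $\sigma'(S)\ne\sigma(S)$.

\begin{definition}
\label{deflocal}
Let $(\sigma,\sigma')$ be admissible for $W_l$, and let $B'\ge0$.
The {\em local problem} $(l,\sigma,\sigma',B')$ is to minimize $\Lambda(x)$ subject to the following conditions.
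\begin{itemize}
\item The machines of $W_l$ get distributions on patterns as in Definition~\ref{deffrac}, with $z_{\sigma'(S),S}=1$ whenever $\sigma'(S)\ne\sigma(S)$.
\item $x$ is an assignment of the jobs with home $W_l$ to regular options of the block, and $\cost(x)\le B'$.
\item $x$ uses only rejection, machines of $W_l$, and the {\em guest options} $(j,\sigma(S),S)$ with $\sigma(S)<\infty$.
\item On the machines of $W_l$, Eq.(\ref{eqcap}) holds with $1+2\epsilon$ in place of $1+3\epsilon$.
\end{itemize}
An infeasible local problem has value $\infty$.
\end{definition}

Once the patterns of the leading machines of $W_l$ are fixed, the local problem is a linear program.
There are $(2n)^{f(\epsilon)}$ ways to fix them.
We try them all and take an optimal vertex for the best one.

\begin{operation}
\label{opzone}
Given the block and $B,\lambda,v$, choose tables $\sigma_G,\ldots,\sigma_0$ and bounds $B'_1,\ldots,B'_G$ that minimize the total value of the local problems $(l,\sigma_l,\sigma_{l-1},B'_l)$, $l=1,\ldots,G$.
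Here $\sigma_G\equiv\infty$, each pair $(\sigma_l,\sigma_{l-1})$ is admissible for $W_l$, and the bounds are non-negative integer multiples of $\epsilon B/G$ with sum at most $(1+\epsilon)B$.
Join the local solutions, give the empty pattern to all machines outside the zones, and apply Lemma~\ref{lemchain}.
\end{operation}

\begin{lemma}
\label{lemoracleQ}
Operation~\ref{opzone} is a block oracle, and it runs in polynomial time for fixed $\epsilon$.
\end{lemma}
\begin{proof}
The minimum is found by a dynamic program whose state consists of $l$, the table $\sigma_l$, and the sum of the bounds chosen so far.
There are polynomially many states and local problems.
The constraints of the linear programs do not involve $\lambda$ or $v$, so the output has encoding length $\pe$.

We check that the joined local solutions form a fractional plan.
By downward induction on $l$, each finite $\sigma_l(S)$ is a machine $i$ with $z_{iS}=1$.
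By Eq.(\ref{eqtiny}), the guest options of all jobs together add volume at most $\epsilon|S|$ to this slot.
So Eq.(\ref{eqcap}) holds.
Each job has one home, so $h_j\le1$.
The cost is at most $(1+\epsilon)B$.

Now let $x'$ be a neat plan of cost at most $B$.
It uses no machine outside the zones.
Let $\sigma_l(S)$ be the least index of a machine in $W_{l+1}\cup\cdots\cup W_G$ that has the shared slot $S$ in this plan, or $\infty$ if there is none.
Each pair $(\sigma_l,\sigma_{l-1})$ is then admissible for $W_l$.

Suppose that $J_j$ has home $W_l$ and that $x'_{jiS}>0$ for a machine $M_i\notin W_l$.
Then $M_i$ is in a zone after $W_l$.
By Eq.(\ref{eqtiny}) and neatness, $S$ is shared, and thus $\sigma_l(S)\le i$.
Move this entry to $(j,\sigma_l(S),S)$.
The charge does not grow, because the energy values are ordered.
The job fits into the new slot by Eq.(\ref{eqtiny}), and its cost is unchanged.

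After all these moves, the plan splits into feasible solutions of the local problems, where $B'_l$ is the cost of the jobs with home $W_l$ rounded up to a multiple of $\epsilon B/G$.
These bounds add up to at most $(1+\epsilon)B$.
So the minimum in Operation~\ref{opzone} is at most $\Lambda(x')$.
It is finite because the empty plan is neat, and Lemma~\ref{lemchain} does not increase it.
\end{proof}

\begin{theorem}
\label{thmQ}
$Q\mid a_j,rej,U,ord\mid\obj$ has a PTAS.
In particular, this holds when $u_{ij}=r_ip_j/s_i$ for arbitrary rates $r_i\ge0$ and speeds $s_i>0$.
\end{theorem}
\begin{proof}
On the rounded instance, run Algorithm~\ref{algcore} with Operation~\ref{opzone} on every guess of Lemma~\ref{lemguess}.
By Theorem~\ref{thmcore}, the best solution is feasible and costs at most $(1+50\epsilon)(1+\epsilon)^2Z^*$.
By Lemma~\ref{lemoracleQ}, the time is polynomial for fixed $\epsilon$.
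\end{proof}

\section{Conclusions}

We have shown that weighted completion time with release dates and rejection can be approximated arbitrarily well under an exact energy bound.
For ordered energy values, we gave an EPTAS on identical machines and a PTAS on related machines.
We also gave a PTAS on unrelated machines of logarithmic width.

Several questions remain.
The first is whether related machines admit an EPTAS, as they do without the energy bound and rejection~\cite{EL14}.
Second, our running times grow very quickly with $1/\epsilon$, so a fast algorithm with a small constant ratio would still be useful.
Finally, Theorem~\ref{thmcore} makes no assumption on the machines, and a polynomial-time block oracle for any other model would give a PTAS for that model.
A natural candidate is the model of~\cite{LO24} in which each job also incurs a machine-dependent setup cost, so that the energy values need not be ordered.

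\begin{thebibliography}{99}

\bibitem{ABC99}
F.~Afrati, E.~Bampis, C.~Chekuri, D.~Karger, C.~Kenyon, S.~Khanna, I.~Milis, M.~Queyranne, M.~Skutella, C.~Stein, and M.~Sviridenko.
Approximation schemes for minimizing average weighted completion time with release dates.
In {\em Proceedings of FOCS}, 1999.

\bibitem{BLM00}
Y.~Bartal, S.~Leonardi, A.~Marchetti-Spaccamela, J.~Sgall, and L.~Stougie.
Multiprocessor scheduling with rejection.
{\em SIAM Journal on Discrete Mathematics}, 13, 2000.

\bibitem{BBGS11}
A.~Berger, V.~Bonifaci, F.~Grandoni, and G.~Sch\"afer.
Budgeted matching and budgeted matroid intersection via the gasoline puzzle.
{\em Mathematical Programming}, 128, 2011.

\bibitem{CV02}
R.~Carr and S.~Vempala.
Randomized metarounding.
{\em Random Structures and Algorithms}, 20, 2002.

\bibitem{CK01}
C.~Chekuri and S.~Khanna.
A PTAS for minimizing weighted completion time on uniformly related machines.
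In {\em Proceedings of ICALP}, 2001.

\bibitem{CVZ14}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
{\em SIAM Journal on Computing}, 43, 2014.

\bibitem{EKK03}
D.~W. Engels, D.~R. Karger, S.~G. Kolliopoulos, S.~Sengupta, R.~N. Uma, and J.~Wein.
Techniques for scheduling with rejection.
{\em Journal of Algorithms}, 49, 2003.

\bibitem{EL14}
L.~Epstein and A.~Levin.
Minimum total weighted completion time: Faster approximation schemes.
arXiv:1404.1059, 2014.

\bibitem{FL81}
W.~Fernandez de~la Vega and G.~S. Lueker.
Bin packing can be solved within $1+\epsilon$ in linear time.
{\em Combinatorica}, 1, 1981.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability}.
Freeman, 1979.

\bibitem{GM25}
M.~Gong and B.~Mumey.
Approximation algorithms for scheduling with rejection in green manufacturing.
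arXiv preprint, 2025.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}, Chapter~6.
Springer, 1988.

\bibitem{HM85}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and VLSI.
{\em Journal of the ACM}, 32, 1985.

\bibitem{HS88}
D.~S. Hochbaum and D.~B. Shmoys.
A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach.
{\em SIAM Journal on Computing}, 17, 1988.

\bibitem{HSW01}
H.~Hoogeveen, P.~Schuurman, and G.~J. Woeginger.
Non-approximability results for scheduling problems with minsum criteria.
{\em INFORMS Journal on Computing}, 13, 2001.

\bibitem{JTL23}
Y.~Jiang, X.~Tang, K.~Li, T.~C.~E. Cheng, and M.~Ji.
Approximation algorithms for bi-objective parallel-machine scheduling in green manufacturing.
{\em Computers \& Industrial Engineering}, 176, 2023.

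\bibitem{Jof71}
A.~Joffe.
On a sequence of almost deterministic pairwise independent random variables.
{\em Proceedings of the American Mathematical Society}, 29, 1971.

\bibitem{LLP12}
J.~Y.-T. Leung, K.~Lee, and M.~L. Pinedo.
Bi-criteria scheduling with machine assignment costs.
{\em International Journal of Production Economics}, 139, 2012.

\bibitem{LZL16}
K.~Li, X.~Zhang, J.~Y.-T. Leung, and S.-L. Yang.
Parallel machine scheduling problems in green manufacturing industry.
{\em Journal of Manufacturing Systems}, 38, 2016.

\bibitem{Li26a}
Wei Li.
Approximation algorithms for identical parallel machine scheduling with assignment costs.
arXiv:2610.33666, 2026.

\bibitem{Li26b}
Wei Li.
Approximation schemes for bi-criteria scheduling on identical parallel machines with additive assignment costs.
arXiv:2612.24013, 2026.

\bibitem{LO24}
W.~Li and J.~Ou.
Approximation algorithms for scheduling parallel machines with an energy constraint in green manufacturing.
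{\em European Journal of Operational Research}, 314, 2024.

\bibitem{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
{\em Mathematical Programming}, 62, 1993.

\bibitem{SW00}
M.~Skutella and G.~J. Woeginger.
A PTAS for minimizing the total weighted completion time on identical parallel machines.
{\em Mathematics of Operations Research}, 25, 2000.

\end{thebibliography}

\end{document}
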